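# Controlling edge dynamics with incommensurate transit times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the switchboard dynamics of Nepusz and Vicsek, one driver node generically controls any connected network whose vertices have equal in- and out-degrees. We show how far this fails when the edges have rationally independent transit times and exact control is required. If the switchboards are orthogonal matrices of size at most three, with entries of modulus at least $\eta$, then the number of driver nodes is at least $\eta/200$ times the treewidth. This is sharp up to the constant. For almost every orthogonal matrix of any size $d\ge2$, a large random $d$-regular network using that matrix at every vertex needs a positive fraction of driver nodes. For arbitrary loopless networks, we characterize the driver sets that work for almost all real switchboards. In large random $d$-regular networks, the smallest such sets contain a fraction $1/3+O(d^{-1/3})$ of the vertices.

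---

Structural controllability asks where inputs should be placed when only the wiring of a system is known [12, 13]. Nepusz and Vicsek [15] posed this question for signals on the edges of a directed network. Each vertex acts as a linear switchboard between its inbound and outbound edges, and a driver node can adjust all its outbound signals. With a common damping rate and generic switchboards, one must drive every *divergent* vertex, whose out-degree exceeds its in-degree. One must also drive a vertex in every *balanced* component, where the two degrees agree throughout. No other drivers are needed. Pang et al. [16] later gave local criteria for prescribed switchboards.

Physical edges also have lengths. Control of transport along edges has been studied by operator methods [7], and Chitour et al. [4] obtained frequency-domain tests for a given system. For the wave equation with Kirchhoff junctions and Dirichlet ends, Ammari et al. [1] found an exact geometric condition, under which the uncontrolled edges form a forest. Their obstruction uses waves confined to a path or a cycle, which general switchboards do not admit.

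Here we prove lower bounds that hold for broad classes of switchboards. They show that, once transit times are incommensurate, the number of driver nodes depends on the global structure of the network. Random regular networks, the most favourable case in [15], pass from one driver to linearly many.

## 1 Switchboard dynamics with transit times

Let $G=(V,E)$ be a digraph with $n$ vertices, no loops and no isolated vertices. The outbound and inbound edges of $v$ form the sets $E_v^+$ and $E_v^-$, of sizes $d_v^+$ and $d_v^-$, with union $E_v$. The switchboard $M_v$ is a real matrix with rows $E_v^+$ and columns $E_v^-$. Together these blocks form an $E\times E$ matrix $W$, whose other entries are zero. For a driver set $D$, the columns of $B$ are the unit vectors of the edges with tail in $D$. The model of [15] with common damping $\tau$ is
$$\dot x=(W-\tau I)x+Bu. \tag{1}$$

Now let a signal take time $\ell_e>0$ to cross edge $e$. The signal entering $e$ then satisfies
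$$x_e(t)=\sum_f W_{ef}\,x_f(t-\ell_f)+(Bu(t))_e. \tag{2}$$
The state consists of the signals in transit and lies in $\prod_e L^2(-\ell_e,0)$. We say that $D$ **controls** the network if, for some $T$, every state can be steered exactly to every other in time $T$ by a square-integrable input. The transit times are **incommensurate** if they are linearly independent over $\mathbb Q$, as almost all choices are.

With equal transit times, (2) consists of independent copies of a discrete-time system with matrices $(W,B)$. It therefore has the same driver sets as (1).

Incommensurate times also have a meaning within (1). Subdivide each edge $e$ into $\lceil N\ell_e\rceil$ edges. The new vertices are balanced, so the rule of [15] requires no additional drivers. However, controllability has a margin against complex errors in the switchboards, uniform as $N\to\infty$, precisely when $D$ controls (2) (Lemma 2).

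## 2 Driver nodes in lossless networks

Call a network **lossless** if every $M_v$ is a square orthogonal matrix, as in a network of ideal beam splitters. With equal transit times, one driver controls a connected lossless network for almost all switchboards. Indeed, Kalman's determinants are analytic, and every component of $\prod_v O(d_v^+)$ contains signed permutations that follow an Eulerian circuit.

Our main result concerns incommensurate times. Suppose that every switchboard has size at most three and that all its entries have modulus at least $\eta$. Then every controlling set satisfies
$$|D|\ \ge\ \frac{\eta}{200}\,\operatorname{tw}(G), \tag{3}$$
where $\operatorname{tw}(G)$ is the treewidth of the underlying undirected graph (Theorem 1). No genericity of the switchboards is assumed. The proof shows that a controlling set forces the existence of a potential on the edges. The potential places the edges on a circle, and cutting the circle at random produces a small separator.

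The dependence on $\eta$ is optimal. In any connected network with all in- and out-degrees two, let the switchboards follow an Eulerian circuit with cross-talk amplitude $\eta$. Then $\lceil2\eta n\rceil$ drivers suffice (Theorem 2). On expanders, whose treewidth is linear, the optimum for these switchboards is therefore
$$\Theta(1+\eta n).$$
Thus the single driver supplied by an Eulerian circuit tolerates cross-talk only of order $1/n$.

## 3 Structural controllability with transit times

Next we allow arbitrary degrees and real switchboards, and ask for driver sets that work for almost all of them. For a nonempty edge set $F$, let $V(F)$ be its set of endpoints, and put
$$F_v=F\cap E_v,\qquad r_v=|F_v|-d_v^-.$$
We call $F$ a **trap** if both of the following hold:

1. $r_v\ge1$ for every $v\in V(F)$.
2. There are sets $Q_v\subseteq F_v$ with $|Q_v|\le2r_v-2$ such that $F\setminus\bigcup_vQ_v$ contains at most one cycle.

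Directions are ignored in the second condition, and two edges with the same endpoints form a cycle.

For incommensurate times, a set controls the network for almost all switchboards if and only if it contains every divergent vertex and a vertex of every trap (Theorem 3). Any other set fails on a nonempty open set of switchboards. Traps thus replace the balanced components of [15]. Unlike a component, a trap may receive many edges from the drivers.

## 4 Results for regular networks

Call a network $d$-regular if all in- and out-degrees equal $d$, so that $k=2d$ in the notation of [15]. For $d\ge2$, a random such network is connected with high probability, and their rule gives one driver. Appendix B specifies the random model and proves two contrasting statements for incommensurate times.

First, the linear lower bound persists for every degree. For almost every $M\in O(d)$, the network with $M$ at every vertex needs at least $c(M)n$ drivers with high probability, where $c(M)>0$ (Theorem 4).

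Second, let $n_D$ be the smallest fraction of vertices forming a set that controls for almost all real switchboards. With high probability,
$$\left|n_D-\tfrac13\right|\le4d^{-1/3} \tag{4}$$
(Theorem 5). The constant arises because, for large $d$, a set of vertices supports a trap once slightly more than two thirds of each vertex's edges stay inside it.

## 5 Conclusions

For exact control with incommensurate transit times, degrees and components no longer determine the number of driver nodes. Traps give the structural answer, and treewidth gives a sharp obstruction for small lossless switchboards.

We do not know whether a bound like (3) holds on all graphs for switchboards of size four or more. Only the rank reduction in Lemma 3 fails there. Also, (4) concerns drivers chosen from the wiring alone, and a particular choice of switchboards may need fewer. None of our lower bounds is asserted for approximate controllability.

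# Appendices

## A Controllability with transit times

### A.1 Dark modes

For $y\in\mathbb C^E$, write $y_v$ for its restriction to $E_v^+$. The restriction of $W^Ty$ to $E_v^-$ is then $M_v^Ty_v$.

**Definition 1 (Dark mode).** A dark mode is a nonzero $y\in\mathbb C^E$ with $y_v=0$ for all $v\in D$ such that, for some $\sigma\in\mathbb R$,
$$|(W^Ty)_e|=\exp(\sigma\ell_e)\,|y_e|\qquad(e\in E).$$

The next lemma is an $L^2$ form of the frequency-domain test that [4] proves in $L^1$. The method goes back to Fuhrmann [9], and we claim no novelty for it. We use Carleson's corona theorem [3]: if finitely many bounded holomorphic functions $f_j$ on a half-plane satisfy $\inf\sum_j|f_j|>0$, then $\sum_j g_jf_j=1$ for some bounded holomorphic $g_j$.

**Lemma 1.** *If $M_v$ has full row rank for every $v\notin D$ and there is no dark mode, then $D$ controls the network. For incommensurate times the converse also holds.*

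*Proof.* We may use complex signals, by taking real and imaginary parts. Let the final time be $0$ and the final state be $\varphi$. Put $\xi_e(t)=x_e(t-\ell_e)$, $Z(s)=\operatorname{diag}(\exp(s\ell_e))$ and $\hat g(s)=\int_{-\infty}^0g(t)\exp(-st)\,dt$. Since $\hat x=Z\hat\xi+\hat\varphi$, equation (2) on $(-\infty,0]$ becomes
$$\hat\varphi=H\binom{\hat\xi}{\hat u},\qquad H(s)=[\,W-Z(s),\ B\,]. \tag{5}$$

Assume the two conditions. Choose $\omega>0$ so that the free evolution over time $t$ has norm $O(\exp((\omega-1)t))$. Consider the diagonal matrices $Z$ with $|Z_{ee}|=\exp(\sigma\ell_e)$ for some common $\sigma\le\omega$, together with $Z=0$. They form a compact set on which $[W-Z,B]$ has full row rank. Hence the corona theorem applies to the maximal minors of $H$ on $\operatorname{Re}s<\omega$. Combining the corresponding adjugates gives a bounded holomorphic right inverse of $H$.

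Apply this inverse to $\hat\varphi$ for an arbitrary state $\varphi$. The Paley–Wiener theorem gives a solution of (5) with
$$\|\exp(-\omega t)(\xi,u)\|_{L^2(-\infty,0)}\le C\|\varphi\|.$$
Set $x_e(t)=\xi_e(t+\ell_e)$ for $t<-\ell_e$ and $x_e=\varphi_e$ on $(-\ell_e,0)$. This is a trajectory ending at $\varphi$, and its state at time $-T$ has norm $O(\exp(-\omega T))\|\varphi\|$. Starting instead from zero at time $-T$, the same input misses $\varphi$ by $O(\exp(-T))\|\varphi\|$. For large $T$ the error is at most $\|\varphi\|/2$ for every $\varphi$. Summing successive corrections reaches $\varphi$ exactly. Linearity handles nonzero initial states.

Conversely, suppose that $D$ controls in time $T$ and that the times are incommensurate. Dependent rows at an undriven vertex would impose a linear relation on its outbound signals, so the rank condition holds. By the open mapping theorem, every $\varphi$ is reached from zero with $\|u\|+\|\xi\|\le C\|\varphi\|$.

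Suppose that $y$ is a dark mode. Kronecker's theorem gives $s_j$ with real part $\sigma$ such that $Z(s_j)y\to W^Ty$, and hence $y^TH(s_j)\to0$. The targets $\varphi_e(t)=\bar y_e\exp(s_jt)/\ell_e$ have norm independent of $j$ and satisfy $\hat\varphi(s_j)=\bar y$. The corresponding values $\hat\xi(s_j)$ and $\hat u(s_j)$ are bounded, by Cauchy–Schwarz on $[-T,0]$. Multiplying (5) by $y^T$ and letting $j\to\infty$ gives $\|y\|^2=0$, a contradiction. ∎

**Lemma 2.** *Let the times be incommensurate. Subdivide each edge $e$ into $N_e=\lceil N\ell_e\rceil$ edges, with switchboard $1$ at the new vertices. Let $\delta_N$ be the infimum of the norms of complex perturbations of $(M_v)_{v\in V}$ that make (1) uncontrollable from $D$ on this network. If $D$ controls (2), then $\liminf\delta_N>0$. Otherwise $\delta_N\to0$.*

*Proof.* System (1) is uncontrollable exactly when some left eigenvector annihilates the input matrix. Along each subdivided edge, such a vector is a geometric progression with ratio $\mu=\lambda+\tau$, where $\lambda$ is the eigenvalue. Keeping its first entry on each edge, the condition becomes
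$$y\ne0,\qquad B^Ty=0,\qquad (W^Ty)_e=\mu^{N_e}y_e\quad(e\in E). \tag{6}$$

Suppose that $\delta_N\to0$ along a subsequence, and take unit solutions of (6) for the perturbed matrices. A largest coordinate of $y$ shows that $|\mu|^N$ is bounded. Passing to limits of $y$ and $|\mu|^N$ gives a dark mode, or a failure of the rank condition if $|\mu|^N\to0$. So $D$ does not control (2).

Conversely, a failure of the rank condition gives (6) with $\mu=0$. Given a dark mode $y$ and $\varepsilon>0$, choose $s$ with $\|Z(s)y-W^Ty\|<\varepsilon$ and put $\mu=\exp(s/N)$. For large $N$, the equations in (6) hold up to $2\varepsilon$, and they hold exactly where $y_e=0$. If $y_e\ne0$ and $v$ is the head of $e$, then $y_v\ne0$. A change of size $O(\varepsilon)$ in column $e$ of $M_v$ therefore removes the error at $e$. ∎

### A.2 The treewidth bound

**Definition 2 (Potential).** For $p\in\mathbb R^E$, let $P_v^\pm$ be the diagonal matrix of its values on $E_v^\pm$. We call $p$ a potential if $P_v^+-M_vP_v^-M_v^T$ is positive definite for every $v\notin D$.

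Potentials are a form of the diagonal scalings used in robust control [5], where they usually give only a sufficient condition. A rank reduction of the kind used by Barvinok [2] makes them necessary here.

**Lemma 3.** *A lossless network with a potential has no dark mode. If all switchboards have size at most three, the converse also holds.*

*Proof.* Since $W$ is orthogonal, any dark mode has $\sigma=0$. For a potential $p$ we then have
$$\sum_{v\notin D}y_v^*(P_v^+-M_vP_v^-M_v^T)y_v=\sum_ep_e\left(|y_e|^2-|(W^Ty)_e|^2\right)=0,$$
which forces $y=0$.

Suppose that no potential exists. As $p$ varies, the tuples $(P_v^+-M_vP_v^-M_v^T)_{v\notin D}$ form a linear space disjoint from the open cone of positive definite tuples. By separation, this space is orthogonal to a nonzero tuple $(X_v)$ of real positive semidefinite matrices. Put $X_v=0$ on $D$. Orthogonality says that
$$(X_v)_{ee}=(M_w^TX_wM_w)_{ee}\qquad\text{for every edge }e:v\to w. \tag{7}$$

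Suppose that some $X_v$ has rank three. Real symmetric $3\times3$ matrices $Y$ form a space of dimension six. Requiring both $Y$ and $M_v^TYM_v$ to have zero diagonal imposes at most five conditions, because their traces agree. A nonzero solution $Y$ has trace zero, so it is indefinite. Hence $X_v+tY$ is positive semidefinite and singular for some $t$. This replacement preserves (7) and the trace.

We may thus write every $X_v$ as $aa^T+bb^T$ with real vectors $a,b$. Set $y_v=a+ib$. The squared moduli of the entries of $y_v$ and $M_v^Ty_v$ are the diagonals of $X_v$ and $M_v^TX_vM_v$. By (7), $y$ is a dark mode. ∎

**Lemma 4.** *For real symmetric $A$, let $U(A)=(I+iA)(I-iA)^{-1}$. If $A'-A$ is real and positive semidefinite, then in operator norm*
$$\|U(A')-U(A)\|\le2\operatorname{tr}\arctan A'-2\operatorname{tr}\arctan A.$$

*Proof.* Put $\Delta=A'-A$, $A_t=A+t\Delta$ and $R=(I-iA_t)^{-1}$. The unitary matrix $U(A_t)=2R-I$ has derivative $2iR\Delta R$. Since $R=R^*U(A_t)$,
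$$\|R\Delta R\|=\|R\Delta R^*\|\le\operatorname{tr}(R\Delta R^*)=\operatorname{tr}\big((I+A_t^2)^{-1}\Delta\big)=\frac{d}{dt}\operatorname{tr}\arctan A_t.$$
Integrate over $0\le t\le1$. ∎

The following criterion is standard [17].

**Lemma 5.** *Suppose that for every set $X$ of $3k+1$ vertices there is a set $S$ of at most $k$ vertices such that each component of $G-S$ contains at most $2k$ vertices of $X$. Then $\operatorname{tw}(G)\le4k$.*

*Proof.* Starting with the components of $G$, we recursively decompose connected sets $C$ whose outside neighbourhood $N(C)$ has size at most $3k$. If $|C\cup N(C)|\le3k+1$, use it as a bag. Otherwise extend $N(C)$ by vertices of $C$ to a set $X$ of size $3k+1$, take its separator $S$, and use $X\cup(S\cap C)$ as a bag. Each component of $C\setminus(X\cup S)$ has at most $2k+k$ neighbours, all in this bag, so the recursion continues. All bags have size at most $4k+1$. ∎

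**Theorem 1.** *Consider a lossless network with incommensurate transit times. Suppose that all switchboards have size at most three and entries of modulus at least $\eta>0$. If $D$ controls the network, then $|D|\ge\eta\operatorname{tw}(G)/200$.*

*Proof.* We verify Lemma 5 with $k=\lfloor50|D|/\eta\rfloor$, which is positive since $D\neq\emptyset$ and $\eta\le1$. The plan of normalizing conformally and then cutting at random comes from geometric separator theorems [14].

By Lemmas 1 and 3 there is a potential $p$. After a small perturbation, its values are distinct. Fix a set $X$ of $3k+1$ vertices and represent each by one of its outbound edges. Since the switchboards are orthogonal, increasing affine maps take potentials to potentials. We can therefore arrange that the $(k+1)$st and $(2k+1)$st smallest values on the representatives are $-1/\sqrt3$ and $1/\sqrt3$.

Place edge $e$ on the unit circle at $\zeta_e=\exp(i\theta_e)$, where $\theta_e=2\arctan p_e$. Each of the closed arcs
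$$[-\pi,-\pi/3],\qquad[-\pi/3,\pi/3],\qquad[\pi/3,\pi] \tag{8}$$
contains $k+1$ representatives. Define
$$\Lambda_v=\sum_{e\in E_v^+}\theta_e-\sum_{f\in E_v^-}\theta_f.$$
These numbers sum to zero over $V$, and $|\Lambda_v|\le6\pi$. Hence
$$\sum_{v\notin D}\Lambda_v\le6\pi|D|. \tag{9}$$

For $v\notin D$, apply Lemma 4 with $A'=P_v^+$ and $A=M_vP_v^-M_v^T$. The $(e,f)$ entry of $(U(A')-U(A))M_v$ is $(\zeta_e-\zeta_f)(M_v)_{ef}$, so
$$\eta\,|\zeta_e-\zeta_f|\le\Lambda_v\qquad(e\in E_v^+,\ f\in E_v^-).$$
Every outbound point is thus within circular distance $\delta_v=\pi\Lambda_v/(2\eta)$ of every inbound point. Fixing one point of each kind shows that all points of $E_v$ lie in an arc of length at most $3\delta_v$.

Cut the circle at $t$, $t+2\pi/3$ and $t+4\pi/3$, with $t$ uniform in $(-\pi/3,\pi/3)$. Almost surely no cut hits a point $\zeta_e$. Call a vertex *split* if its edges lie in more than one piece. An undriven vertex is split with probability at most
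$$\frac{3\cdot3\delta_v}{2\pi}=\frac{9\Lambda_v}{4\eta}.$$
Let $S$ consist of $D$ and the split vertices. By (9), some choice of $t$ gives
$$|S|\le|D|+\frac{27\pi|D|}{2\eta}\le\frac{50|D|}{\eta},$$
so $|S|\le k$.

Adjacent unsplit vertices share an edge, so all edges touching a component of $G-S$ lie in one piece. Each piece misses one of the arcs (8) and therefore contains at most $2k$ representatives. Lemma 5 gives $\operatorname{tw}(G)\le4k\le200|D|/\eta$. ∎

**Theorem 2.** *Let $G$ be connected and $2$-regular, and let $0<\eta\le1/\sqrt2$. Number the edges at each vertex so that a fixed Eulerian circuit passes from inbound edge $j$ to outbound edge $j$, and set*
$$M_v=\begin{pmatrix}\sqrt{1-\eta^2}&-\eta\\ \eta&\sqrt{1-\eta^2}\end{pmatrix}.$$
*Then some set of at most $\lceil2\eta n\rceil$ vertices controls the network for all transit times.*

*Proof.* Cut the circuit into consecutive blocks of $L=\lceil1/\eta\rceil$ edges, the last possibly shorter. Drive the first vertex of each block. This uses at most $\lceil2n/L\rceil\le\lceil2\eta n\rceil$ drivers. Let $p_e$ be the position of $e$ in its block. At an undriven vertex $P_v^+=P_v^-+I$, and
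$$\|P_v^--M_vP_v^-M_v^T\|=\|P_v^-M_v-M_vP_v^-\|\le\eta(L-1)<1.$$
Thus $p$ is a potential, and Lemmas 3 and 1 apply. ∎

### A.3 The trap criterion

The proof uses the image of a complex linear space under the coordinatewise map $z\mapsto\log|z|$, called its amoeba. The formula for the differential of this map and the dimension bound $2r-1$ appear in Draisma et al. [6]. We combine one such space for each vertex.

**Theorem 3.** *If $D$ contains every divergent vertex and a vertex of every trap, then for any fixed transit times it controls the network for almost all real switchboards. Otherwise, for any fixed incommensurate times, it fails on a nonempty open set of switchboards.*

*Proof.* Call $M=(M_v)$ *nondegenerate* if every square submatrix of every $M_v$ is invertible. Almost all $M$ are nondegenerate. In that case any $d_v^+$ coordinates are independent on the space
$$C_v=\{(y,M_v^Ty):y\in\mathbb C^{E_v^+}\}\subseteq\mathbb C^{E_v}.$$
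Given $F$, let $L_v$ consist of the vectors of $C_v$ supported in $F_v$. It is defined by the vanishing of $d_v^+-r_v$ coordinates, so its dimension is $\max(r_v,0)$.

Call a nonempty $F$ *admissible* if $V(F)\cap D=\emptyset$ and $r_v\ge1$ on $V(F)$. If a dark mode has support $F$, then $z^v=(y_v,M_v^Ty_v)$ has support exactly $F_v$. Hence $F$ is admissible.

For admissible $F$, take $\sigma\in\mathbb R$ and vectors $z^v\in L_v$ with full support $F_v$, for $v\in V(F)$. Define $\Phi_M(z,\sigma)\in\mathbb R^F$ by
$$\Phi_M(z,\sigma)_e=\log|z^w_e|-\log|z^v_e|-\sigma\ell_e\qquad(e:v\to w).$$
A dark mode with support $F$ exists exactly when $\Phi_M$ has a zero. For $g\in\mathbb R^E$, let $M^g$ be obtained by multiplying each column $e$ by $\exp(g_e)$. This translates $\Phi_M$ by $g|_F$. So $M^g$ has a dark mode with support $F$ exactly when $-g|_F$ lies in the image of $\Phi_M$.

Let $\chi_v\in\mathbb R^F$ equal $1$ on inbound edges of $v$, $-1$ on outbound edges and $0$ elsewhere. With products and quotients taken coordinatewise on $F_v$, the image of the differential of $\Phi_M$ is
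$$\mathbb R\,\ell|_F+\sum_vT_v,\qquad T_v=\{\chi_v\operatorname{Re}(\xi/z^v):\xi\in L_v\}. \tag{10}$$
Taking $\xi=z^v$ gives $\chi_v$, and taking $\xi=iz^v$ gives zero. Thus $T_v$ is spanned by $\chi_v$ and at most $2r_v-2$ extra vectors supported in $F_v$.

*Sufficiency.* Suppose that (10) equals $\mathbb R^F$ at some point. Choose a basis from $\ell|_F$, the $\chi_v$ and the extra vectors. Group it into one block of extra vectors for each vertex and one block for the rest. A nonzero term in the Laplace expansion of its determinant partitions $F$ into sets $Q_v\subseteq F_v$, with $|Q_v|\le2r_v-2$, and a remainder $F_0$. The restrictions of $\ell$ and the $\chi_v$ span $\mathbb R^{F_0}$. The orthogonal complement of the $\chi_v$ there is the cycle space of $F_0$, which therefore has dimension at most one. So $F$ is a trap.

If $D$ meets every trap, no admissible $F$ is a trap. By Sard's theorem, the image of each $\Phi_M$ then has measure zero. Thus, for every nondegenerate $M$, almost no $M^g$ has a dark mode. The set of switchboards with a dark mode is a countable union of compact sets, hence measurable. By Fubini's theorem there is a $g$ such that $M^g$ has no dark mode for almost every $M$. The map $M\mapsto M^g$ is linear and invertible, so almost no $M$ has a dark mode. Nondegenerate switchboards have full row rank at nondivergent vertices, and Lemma 1 applies.

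*Necessity.* An undriven divergent vertex always violates the rank condition. So assume that there is none, and let $F$ be a trap avoiding $D$. On $V(F)$ we have $|F_v|\le2d_v^-$, and hence $2r_v\le|F_v|$. Enlarge each $Q_v$ to exactly $2r_v-2$ edges of $F_v$ and divide it into pairs $\{f,f'\}$. With $\mathbf 1$ the all-ones vector on $F_v$ and $\mathbf e_f$ the unit vectors, put
$$L_v^0=\operatorname{span}_{\mathbb C}\{\mathbf 1,\ \mathbf e_f-\mathbf e_{f'}\text{ for all pairs}\},\qquad z^v=\mathbf 1+i\sum_{\text{pairs}}(\mathbf e_f-\mathbf e_{f'}).$$
This space has dimension $r_v$ and a real basis. Complex multiples of $\mathbf e_f-\mathbf e_{f'}$ show that the corresponding $T_v$ contains both $\mathbf e_f$ and $\mathbf e_{f'}$.

A vector orthogonal to (10) is therefore a circulation on $F\setminus\bigcup_vQ_v$ orthogonal to $\ell$. There is at most one cycle, and its signed length is nonzero by incommensurability. Hence (10) equals $\mathbb R^F$ for these data, and for all nearby data.

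To realize nearby data by switchboards, consider $L_v^0\oplus\mathbb C^{E_v\setminus F_v}$. It has dimension $d_v^+$, has a real basis, and is transversal to $\mathbb C^{F_v}$. A small real perturbation makes all its Plücker coordinates nonzero. It is then the space $C_v$ of a nondegenerate $M_v$, and transversality keeps $L_v$ close to $L_v^0$.

We obtain $M$ such that $\Phi_M$ is a submersion at some point. Replacing $M$ by a suitable $M^g$ makes that point a zero. The spaces $L_v$ depend smoothly on nondegenerate switchboards, so the implicit function theorem gives a zero for all nearby switchboards. Each has a dark mode, and Lemma 1 completes the proof. ∎

## B Regular networks

### B.1 The random model

Fix $d\ge2$. Take $d$ independent uniform permutations $\pi_j$ of $V$ and the edges $v\to\pi_j(v)$. Condition on having no loops or repeated directed edges, an event whose probability stays bounded away from zero. Write $m(U)$ for the number of edges inside $U$, and $m(U,U')$ for the number between disjoint sets, ignoring directions.

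Friedman's theorem [8] states that, with high probability as $n\to\infty$, all nontrivial eigenvalues of the underlying undirected graph have modulus at most $2\sqrt{2d-1}+0.1$. The standard spectral inequalities [10] then give
$$m(U,V\setminus U)\ge|U|/5\qquad(|U|\le n/2), \tag{11}$$
$$m(U,U')\ge\frac{2d|U||U'|}{n}-3\sqrt{d|U||U'|}. \tag{12}$$
A graph of treewidth $k$ has a set of at most $k+1$ vertices whose removal leaves components of size at most $n/2$. So (11) implies $\operatorname{tw}(G)=\Omega(n)$.

Also, for every $\beta>0$ there is $\alpha\in(0,1)$ such that, with high probability,
$$m(U)\le(1+\beta)|U|\qquad(|U|\le\alpha n). \tag{13}$$
Indeed, before conditioning, the expected number of violations of size $j$ is at most
$$\binom nj2^{dj}(j/n)^{(1+\beta)j}\le\big(3\cdot2^d(j/n)^\beta\big)^j.$$
For small $\alpha$, the sum over $1\le j\le\alpha n$ tends to zero.

### B.2 Lossless switchboards of any size

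**Definition 3 (Pattern).** A pattern of $M\in O(d)$ is the vector of the $2d$ squared moduli of the entries of $(y,M^Ty)$, for some $y\in\mathbb C^d$. A vector in $\mathbb R^{2d}$ is *conservative* if its two halves have equal sums.

Patterns are conservative and closed under positive scaling. Suppose that a nonzero $w\in\mathbb R^E$ restricts to a pattern at every vertex and vanishes on all edges touching $D$. Choosing a corresponding $y_v$ at each vertex gives a dark mode.

**Lemma 6.** *For $d\ge3$ and almost every $M\in O(d)$:*

1. *For each coordinate, some pattern vanishes there and nowhere else.*
2. *Every conservative vector sufficiently close to $\mathbf 1$ is a pattern.*

*Proof.* If $M$ has no zero entry, the $2d$ coordinate functionals of $(y,M^Ty)$ are pairwise nonproportional. This gives the first claim.

Let $\mathbb T^d$ be the set of vectors whose entries all have modulus one. Idel and Wolf [11] proved that every unitary matrix maps some point of $\mathbb T^d$ into $\mathbb T^d$. We show that, for almost every $M$, such points are regular.

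Discard those $M$ for which $Mb\in\mathbb T^d$ for some $b\in\{\pm1,\pm i\}^d$. They form a closed set. It is null because $|(Mb)_1|^2$ is a quadratic form of rank at most $2<d$ in the first row of $M$, and so equals $1$ only on a null subset of the sphere.

For the remaining $M$ and $y\in\mathbb T^d$, put $b=M^Ty$ and $\Psi(M,y)=(|b_j|^2)_j$. This map takes values in the hyperplane of vectors with sum $d$. Rotating coordinates $j,k$ of $b$ by varying $M$ changes $\Psi$ at the rate $2\operatorname{Re}(b_j\bar b_k)(\mathbf e_j-\mathbf e_k)$.

Suppose that $\Psi=\mathbf 1$. If the graph of pairs with $\operatorname{Re}(b_j\bar b_k)\ne0$ were disconnected, all ratios $b_j/b_k$ would lie in $\{\pm1,\pm i\}$, which we have excluded. Hence $\mathbf 1$ is a regular value of $\Psi$. By parametric transversality, it is a regular value of $\Psi(M,\cdot)$ for almost every $M$.

At the point supplied by [11], the phases of $y$ therefore move the second half of the pattern in all directions of sum zero, while fixing the first half. The moduli move the first half freely. The pattern map is thus a submersion onto the conservative vectors there. ∎

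**Theorem 4.** *For $d\ge2$ and almost every $M\in O(d)$ there is $c>0$ such that the following holds with high probability. Place $M$ at every vertex of the random $d$-regular network, with the inbound and outbound edges in any order. For all incommensurate times, every controlling set has at least $cn$ vertices.*

*Proof.* For $d=2$, use Theorem 1 and (11). Let $d\ge3$. We construct patterns that vanish near a small set $D$ and approach $\mathbf 1$ away from it.

Fix the patterns of Lemma 6(1), scaled so that their nonzero entries lie in $[a,1]$ for some $a>0$. By Lemma 6(2) and scaling, there is $\kappa\in(0,1)$ such that every conservative vector within sup-distance $\kappa$ of some $x\mathbf 1$, $x\in[a,1]$, is a pattern. Put $\gamma=\kappa/(2d)$ and $\varepsilon=\kappa/42$. Choose an integer $R\ge11$ with $(1-\gamma)^{R-2}\le\varepsilon$. Assume (11), and (13) with $\beta=1/(4R)$. Set $c=\alpha/(7R)$ and let $0<|D|<cn$.

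*Enlarging the driver set.* Start with $X=D$. Take an undirected breadth-first forest rooted at $X$, and call the distance from $X$ the depth. Suppose that a non-forest edge has both ends at depth at most $R$, not both in $X$. Add its ends and their forest paths to $X$, and repeat.

Each step adds at most $2R$ vertices and raises $m(X)-|X|$ by at least one. After $3|D|$ steps we would have $|X|\le7R|D|<\alpha n$ and $m(X)-|X|\ge2|D|>\beta|X|$, contrary to (13). So the process stops with $X\ne V$. Every vertex of depth $1,\dots,R-1$ now has one parent edge and $2d-1$ child edges. At depth $R$, all edges other than the parent edge lead to greater depth.

*Assigning values.* Put $w=0$ on the edges touching $X$. At each vertex of depth one, use the fixed pattern that vanishes on its parent edge. At a vertex of depth $2,\dots,R-1$, suppose that the parent edge has value $1-\xi$. Give the value $1-(1-d\gamma)\xi$ to the other $d-1$ edges on the same side, inbound or outbound. Give $1-(1-(d-1)\gamma)\xi$ to the $d$ edges on the opposite side. The resulting vector is conservative, has entries in $[a,1]$, and is within $\kappa/2$ of $(1-\xi)\mathbf 1$.

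Give all remaining edges the value $1$. The deficit $\xi$ shrinks by a factor of at most $1-\gamma$ at each level. Conservation therefore fails only at depth $R$, by at most $\varepsilon$ per vertex. These errors sum to zero.

*Restoring conservation.* Let $G'$ be induced by the vertices of depth at least two. Take a set $U$ containing at most half of them, and let $b$ be the size of its edge boundary in $G'$. Its boundary in $G$ has size $b+q$, where $q$ counts its vertices of depth two. The subtrees below these vertices are disjoint and have at least $R-1$ vertices each. Each lies in $U$ or contains a boundary edge, so $q\le b+|U|/10$. Now (11) gives $b\ge|U|/20$.

The total error in $U$ is at most $\varepsilon|U|\le20\varepsilon b$ in absolute value. By the max-flow min-cut theorem, a signed flow on $G'$ with values of modulus at most $20\varepsilon$ cancels all errors. Add it to $w$.

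Every vertex of $G'$ now has a conservative vector within $\kappa/2+20\varepsilon<\kappa$ of some $x\mathbf 1$ with $x\in[a,1]$, and hence a pattern. Nothing has changed at depths zero and one. We have a dark mode, so $D$ does not control the network. ∎

### B.3 The fraction one third

**Theorem 5.** *For incommensurate times, let $n_Dn$ be the least size of a set that controls for almost all real switchboards. Every $d$-regular network without repeated directed edges has $n_D\le1/3+2d^{-1/3}$. For fixed $d\ge2$, the random $d$-regular network has $n_D\ge1/3-4d^{-1/3}$ with high probability.*

*Proof.* By Theorem 3, we must find the smallest set meeting every trap. Put $\rho=d^{-1/3}$. Both bounds are trivial unless $\rho<1/3$.

*Upper bound.* A graph with at most one cycle has no more edges than vertices. Every trap therefore satisfies
$$|F|\le|V(F)|+\sum_{v\in V(F)}(2r_v-2)=4|F|-(2d+1)|V(F)|,$$
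so its average degree exceeds $4d/3$.

Select each vertex independently with probability $1/3+\rho$. Then add every vertex having fewer than $2d/3$ edges to selected vertices. Two vertices share at most two edges, so Hoeffding's inequality bounds the probability of being added by $\exp(-2d\rho^2)\le\rho$. The remaining graph has maximum degree at most $4d/3$ and contains no trap. The expected fraction of chosen vertices is at most $1/3+2\rho$.

*Lower bound.* Put $t=(4d+5)/3$. Any nonempty $F$ with $|F_v|\ge t$ on $V(F)$ is a trap. To see this, reorient its edges so that in- and out-degrees differ by at most one, and let $Q_v$ be the edges now leaving $v$. These sets cover $F$, and
$$|Q_v|\le(|F_v|+1)/2\le2|F_v|-2d-2=2r_v-2.$$

If $D$ meets every trap, we can therefore order $V\setminus D$ so that each vertex has fewer than $t$ edges to later ones. Let $U$ be the first $\lceil\rho n\rceil$ vertices and $U'$ the rest. If there are too few vertices for this, the bound already holds. Otherwise $m(U,U')<t|U|$, and (12) gives
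$$\frac{|U'|}{n}\le\frac{t}{2d}+\frac{3}{2\sqrt{d\rho}}=\frac23+\frac5{6d}+\frac32\rho.$$
Adding $|U|/n$ yields $|V\setminus D|\le(2/3+4\rho)n$ for large $n$. ∎

## References

[1] K. Ammari, A. Duca, R. Joly, and K. Le Balc'h. The Graph Geometric Control Condition. arXiv:2503.18864, 2025.

[2] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202, 1995.

[3] L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.*, 76:547–559, 1962.

[4] Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti. Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems. arXiv:2310.04088, 2023.

[5] J. Doyle. Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 129:242–250, 1982.

[6] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen. The amoeba dimension of a linear space. arXiv:2303.13143, 2023.

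[7] K.-J. Engel and M. Kramar Fijavž. Exact and positive controllability of boundary control systems. arXiv:1610.00954, 2016.

[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195(910), 2008.

[9] P. Fuhrmann. On the corona theorem and its application to spectral problems in Hilbert space. *Trans. Amer. Math. Soc.*, 132:55–66, 1968.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

[11] M. Idel and M. Wolf. Sinkhorn normal form for unitary matrices. *Linear Algebra Appl.*, 471:76–84, 2015.

[12] C. Lin. Structural controllability. *IEEE Trans. Automat. Contr.*, 19:201–208, 1974.

[13] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási. Controllability of complex networks. *Nature*, 473:167–173, 2011.

[14] G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44:1–29, 1997.

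[15] T. Nepusz and T. Vicsek. Controlling edge dynamics in complex networks. *Nature Phys.*, 8:568–573, 2012. arXiv:1112.5945.

[16] S.-P. Pang, W.-X. Wang, F. Hao, and Y.-C. Lai. Universal framework for edge controllability of complex networks. *Sci. Rep.*, 7:4224, 2017.

[17] N. Robertson and P. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Combin. Theory Ser. B*, 63:65–110, 1995.
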